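\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ty}{\tilde y}
\newcommand{\tu}{\tilde u}
\newcommand{\tg}{\tilde g}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof of Stochastic Recursive Gradient Descent Ascent for Nonconvex-Strongly-Concave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

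\begin{document}
\maketitle

\begin{abstract}
We study the stochastic problem $\min_x\max_{y\in\cY}f(x,y)$ with $f$ nonconvex in $x$ and strongly concave in $y$. Luo, Ye, Huang and Zhang showed that their method SREDA reaches an $\cO(\eps)$-stationary point of $\Phi=\max_{y\in\cY}f(\cdot,y)$ with $\cO(\kappa^3\eps^{-3})$ stochastic gradients, where $\kappa$ is the condition number. We give a short, self-contained proof of this theorem. It follows the distance from the gradient estimator to the normal cone of $\cY$, which decreases in mean square along the inner loop however inaccurate the estimator is. One telescoping sum then covers both the inner loop and the initialization. With the original parameters, the accuracy improves from $1504\eps$ to $3.5\eps$. We also show that the printed single-sample initialization can fail under average smoothness, and we repair it within the same complexity.
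\end{abstract}

\section{Introduction}

The subject of this paper is the stochastic minimax problem
\begin{align}
\min_{x\in\R^d}\Big\{\Phi(x)\triangleq\max_{y\in\cY}f(x,y)\Big\},\qquad f(x,y)\triangleq\E[F(x,y;\xi)], \label{prob}
\end{align}
where $\cY\subset\R^{d'}$ is nonempty, convex and compact. The components $F$ are $\ell$-smooth on average, $f$ is $\mu$-strongly concave in $y$, and no convexity in $x$ is assumed. We write $\kappa=\ell/\mu$.

Stochastic gradient descent ascent finds an $\cO(\eps)$-stationary point of $\Phi$ with $\cO(\kappa^3\eps^{-4})$ stochastic gradients~\cite{lin}. Luo et al.~\cite{luo} lowered this to $\cO(\kappa^3\eps^{-3})$ with Stochastic Recursive gradiEnt Descent Ascent (SREDA), and the exponent of $\eps$ is optimal~\cite{arjevani}. Their proof uses fifteen lemmas, four corollaries and an auxiliary theorem. Much of its length comes from the constraint on $y$. Progress in $y$ is measured by function values, by the gradient mapping and by step lengths, and the proof must convert between them while both $x$ and the estimator error change.

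We prove the theorem with four short lemmas and textbook facts. Our measure of progress is the distance to the normal cone of $\cY$. For the \emph{estimated} gradient, this distance obeys a recursion in which the estimator error does not appear. For the \emph{true} gradient, it bounds the difference between $\nabla_xf$ and $\nabla\Phi$. As a result, no value of $f$ has to be followed along the iterations. Table~\ref{tab} compares this with earlier analyses.

\begin{table}[ht]
\centering
\caption{Analyses that give a $\kappa^3\eps^{-3}$ rate for problem (\ref{prob}).}\label{tab}
\smallskip\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|l|c|}
\hline
Algorithm & Constraint & Control of $y$ & Reference\\ \hline
SREDA & yes & values of $f$, gradient mapping, step lengths & \cite{luo}\\ \hline
ZO-VRGDA & no & coupled sums of tracking and estimator errors & \cite{xu}\\ \hline
DREAM & yes & the gap $\Phi-f$ inside a Lyapunov function & \cite{dream}\\ \hline
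SREDA & yes & distance to the normal cone & this paper\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:main} states the algorithm and the results, Section~\ref{sec:sketch} outlines the argument, and Section~\ref{sec:con} concludes. Complete proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:pre}

Norms are Euclidean and $z=(x,y)$. Samples are independent, and $\E\nabla F(z;\xi)=\nabla f(z)$. We list the assumptions of \cite{luo} with their original numbers. As in that paper, they are imposed on the whole space.

\begin{asm}\label{a1} $\Phi^*\triangleq\inf_x\Phi(x)>-\infty$. \end{asm}
\begin{asm}\label{a2} $\E\norm{\nabla F(z;\xi)-\nabla F(z';\xi)}^2\le\ell^2\norm{z-z'}^2$ for all $z,z'$. \end{asm}
\begin{asm}\label{a3} Every $F(x,\cdot\,;\xi)$ is concave. \end{asm}
\begin{asm}\label{a4} Every $f(x,\cdot)$ is $\mu$-strongly concave, where $\mu>0$. \end{asm}
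\begin{asm}\label{a5} $\E\norm{\nabla F(z;\xi)-\nabla f(z)}^2\le\sigma^2$ for all $z$, where $\sigma>0$. \end{asm}

By Jensen's inequality $\nabla f$ is $\ell$-Lipschitz, so $\kappa\ge1$. Assumption~\ref{a3} will matter only for small batches.

\begin{dfn}
A batch size $S\ge1$ is \emph{admissible} if $S\ge3\kappa$, or if every $F(x,\cdot\,;\xi)$ is concave with $\ell$-Lipschitz gradient.
\end{dfn}

Let $\Pi$ be the projection onto $\cY$, and let $y^*(x)$ be the maximizer of $f(x,\cdot)$ on $\cY$. The normal cone at $y\in\cY$ is $N(y)=\{\nu:\inner{\nu}{y'-y}\le0\text{ for all }y'\in\cY\}$. Throughout, $\lambda=1/(8\ell)$.

\begin{dfn}
For $y\in\cY$, the \emph{tangent residual} and the \emph{gradient mapping} are
\[
\cR(x,y)=\dist\big(\nabla_yf(x,y),N(y)\big),\qquad
\cG(x,y)=\big(y-\Pi(y+\lambda\nabla_yf(x,y))\big)/\lambda .
\]
\end{dfn}
We need $\cG$ only because \cite{luo} expresses the length of the initialization through it.

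\section{Related Work}\label{sec:rel}

\subsection{Nonconvex-Strongly-Concave Minimax}

The closest work is the original analysis~\cite{luo}, whose numbering we cite from the NeurIPS version. From its Corollary~2 we keep the plan of bounding a tracking error and an estimator error by a joint induction. Its Lemma~11 already states that the inner steps shrink, but uses this to bound accumulated errors. Convergence of the inner loop is derived separately, from function values.

Xu et al.~\cite{xu} analyze a zeroth-order variant of SREDA for unconstrained $y$ by summing and then decoupling two error recursions. Chen, Ye and Luo~\cite{dream} allow constraints in the single-loop decentralized method DREAM. Even for one agent, their Lyapunov function must balance $\Phi$, the gap $\Phi-f$ and the estimator error. Both papers permit a constant step in $x$, which we do not study, and both concern algorithms other than the one in Theorem~\ref{thm:main}. More elaborate methods improve the dependence on $\kappa$. For example, VR-SPDE~\cite{spde} needs $\cO(\kappa^{3/2}\eps^{-3})$ samples for stationarity of the Moreau envelope; see~\cite{lower} for lower bounds.

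\subsection{Variance Reduction Techniques}

The recursive estimator and its error identity come from SARAH~\cite{sarah} and SPIDER~\cite{spider}. Without constraints, Nguyen et al.~\cite{sarah} showed that the norm of the estimator decays and that this decay bounds its squared increments. Beznosikov and Gasnikov~\cite{bg} combined these facts into an analysis of unconstrained SARAH with cocoercive components that uses no function values.

Our Lemma~\ref{lem:key} carries that argument over to projections, an inexact initial gradient and average smoothness. The device for projections is known for the deterministic proximal gradient method, where step lengths and residuals interlace and contract; see \cite{thg} and \cite[Theorem~3.1]{cz}. We apply it to the estimator instead of the gradient. The name ``tangent residual'' is from~\cite{coz}. Our last step is the standard descent argument for normalized gradients~\cite{spider,cm}, applied to $\Phi$ as in~\cite{lin}.

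\section{Algorithms and Main Results}\label{sec:main}

\subsection{Stochastic Recursive Gradient Descent Ascent}

Define the mini-batch averages
\[
B_S(z)=\frac1S\sum_{i=1}^S\nabla F(z;\xi_i),\qquad
D_S(z',z)=\frac1S\sum_{i=1}^S\big(\nabla F(z';\xi_i)-\nabla F(z;\xi_i)\big),
\]
with fresh samples at each use. An estimator $g=(v,u)$ of $\nabla f$ has $x$-block $v$ and $y$-block $u$.

The two subroutines of \cite{luo}, PiSARAH and ConcaveMaximizer, run the same loop. We write it once, as Algorithm~\ref{alg:asc}, disregarding final steps that do not affect the output. Algorithm~\ref{alg:sreda} is SREDA.

\begin{algorithm}[ht]
\caption{$\mathrm{Ascent}(x,y,g,S,m)$}\label{alg:asc}
\begin{algorithmic}[1]
\STATE $\ty_0=y$, \ $\tg_0=g$; write $\tg_t=(\tilde v_t,\tu_t)$
\FOR{$t=0,\dots,m-1$}
\STATE $\ty_{t+1}=\Pi(\ty_t+\lambda\tu_t)$
\STATE $\tg_{t+1}=\tg_t+D_S\big((x,\ty_{t+1}),(x,\ty_t)\big)$
\ENDFOR
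\STATE \textbf{Output} $(\ty_s,\tg_s)$, with $s$ drawn independently and uniformly from $\{1,\dots,m\}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{SREDA \cite{luo}}\label{alg:sreda}
\begin{algorithmic}[1]
\STATE \textbf{Input} $x_0\in\R^d$, $w_0\in\cY$
\FOR{$j=0,\dots,K_0-1$}
\STATE $w_{j+1}=$ the point output by $\mathrm{Ascent}\big(x_0,w_j,B_{b_1}(x_0,w_j),S_0,m_0\big)$
\ENDFOR
\STATE $y_0=w_{K_0}$
\FOR{$k=0,\dots,K-1$}
\STATE $g_k=(v_k,u_k)$ is $B_{S_1}(x_k,y_k)$ if $q$ divides $k$, and $g'_k$ otherwise
\STATE $x_{k+1}=x_k-\eta_kv_k$
\STATE $(y_{k+1},g'_{k+1})=\mathrm{Ascent}\big(x_{k+1},\,y_k,\,g_k+D_{S_2}((x_{k+1},y_k),(x_k,y_k)),\,S_2,\,m\big)$
\ENDFOR
\STATE \textbf{Output} $\hat x$, drawn uniformly from $x_0,\dots,x_{K-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}\label{sec:cx}

Let $\zeta=\kappa^{-2}\eps^2$. The initialization uses the parameters of \cite[Theorem~3]{luo}, with at least one epoch:
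\[
m_0=\lceil256\kappa\rceil,\qquad b_1=\lceil34\sigma^2/\zeta\rceil,\qquad
K_0=\max\big\{1,\big\lceil\log_2\big(2\norm{\cG(x_0,w_0)}^2/\zeta\big)\big\rceil\big\}.
\]
Its inner batch size $S_0$ is $\lceil3\kappa\rceil$ or any smaller admissible value. Put
\[
\Delta_f=\E f(x_0,y_0)+\frac{134\eps^2}{\kappa\ell}-\Phi^*,
\]
where the expectation over $y_0$ is taken as in \cite[Appendix~D]{luo}. The notation $\cO(\cdot)$ refers to small $\eps$ and treats $\ell$, $\sigma$, $\Phi(x_0)-\Phi^*$ and $\norm{\cG(x_0,w_0)}$ as constants.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1}, \ref{a2}, \ref{a4} and \ref{a5} hold, and take
\begin{gather*}
\eta_k=\min\Big(\frac{\eps}{5\kappa\ell\norm{v_k}},\frac1{10\kappa\ell}\Big),\qquad
q=\lceil\eps^{-1}\rceil,\qquad m=\lceil1024\kappa\rceil,\\
S_1=\Big\lceil\frac{2250}{19}\sigma^2\kappa^2\eps^{-2}\Big\rceil,\qquad
S_2=\Big\lceil\frac{3687}{76}\kappa q\Big\rceil,\qquad
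K=\Big\lceil\frac{100\kappa\ell\Delta_f}{9\eps^2}\Big\rceil .
\end{gather*}
Then Algorithm~\ref{alg:sreda} uses $\cO(\kappa^3\eps^{-3})$ stochastic gradients, and $\E\norm{\nabla\Phi(\hat x)}\le3.5\,\eps$.
\end{thm}

This is Theorem~1 of \cite{luo}, with $3.5$ in place of $1504$ and without Assumption~\ref{a3}. We have corrected the printed version in three places.
\begin{enumerate}
\item The printed $S_1$ contains $\kappa^{-2}\eps^2$. Section~4.1 of \cite{luo} and the proof there use $\kappa^2\eps^{-2}$.
\item The first ascent step is printed without its projection, but is analyzed with it \cite[Lemma~12]{luo}.
\item PiSARAH is printed with $S_0=1$, but is analyzed through \cite[Lemma~10]{luo}, whose proof requires a batch at least as large as the loop length. Theorem~\ref{thm:main} covers $S_0=1$ when each component is concave and $\ell$-smooth in $y$. Under average smoothness alone, the statement with $S_0=1$ fails (Example~\ref{ex}).
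\end{enumerate}

\subsection{Extension to Finite-sum Case}

The same proof applies when $f$ is an average of $n$ components.

\begin{thm}\label{thm:finite}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold, and replace $B_{b_1}$ and $B_{S_1}$ by $\nabla f$. Then $\E\norm{\nabla\Phi(\hat x)}\le3.5\,\eps$ in both cases below, with the other parameters as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If $n\ge\kappa^2$, take $q=\lceil\sqrt n/\kappa\rceil$. The cost is $\cO(n\log(\kappa/\eps)+\kappa^2\sqrt n\,\eps^{-2})$.
\item[(ii)] If batch size $1$ is admissible, take $q=S_0=S_2=1$. The cost is $\cO((\kappa^2+\kappa n)\eps^{-2})$.
\end{enumerate}
\end{thm}

These are the two rates of \cite[Theorem~2]{luo}. The second is stated there under average smoothness; we claim it only for individually smooth components.

\section{Sketch of Proofs}\label{sec:sketch}

In the inner loop, let $r_t=(\ty_{t+1}-\ty_t)/\lambda$ and $d_t=\tu_{t+1}-\tu_t$. The projection makes $\tu_t-r_t$ normal to $\cY$ at $\ty_{t+1}$, and therefore
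\[
\norm{r_{t+1}}\le\dist\big(\tu_{t+1},N(\ty_{t+1})\big)\le\norm{r_t+d_t}.
\]
The right side involves the estimator only through $d_t$, a fresh gradient difference along $r_t$. By concavity, $d_t$ points against $r_t$ on average. Squaring and summing therefore bounds the steps, the added noise and the final residual at once (Lemma~\ref{lem:key}).

Since $x$ moves by at most $\eps/(5\kappa\ell)$ per iteration, an induction keeps the residual and the estimator error at $\cO(\eps/\kappa)$ (Lemma~\ref{lem:inv}). Then $v_k$ is within $\cO(\eps)$ of $\nabla\Phi(x_k)$ in expectation, and SREDA is an inexact normalized gradient method on $\Phi$. The function-value estimates of \cite[Lemmas 6, 7, 9 and 10]{luo} are not needed, nor is the bound of \cite[Lemma~14]{luo} on the increase of $f$ during ascent.

\section{Conclusion}\label{sec:con}

The $\cO(\kappa^3\eps^{-3})$ guarantee of SREDA follows from one telescoping inequality for projected recursive gradient steps, one induction, and descent on $\Phi$. The inequality does not involve the update of $x$, so it also applies to other methods that use Algorithm~\ref{alg:asc} as an inner solver.

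\appendix
\section*{Supplementary Materials}

Appendices \ref{app:tools}--\ref{app:main} prove Theorem~\ref{thm:main}, and Appendix~\ref{app:finite} proves Theorem~\ref{thm:finite}. No result of \cite{luo} is used. All second moments below are finite, because $\cY$ is compact and the steps in $x$ are bounded.

\section{Technical Tools}\label{app:tools}

We use three textbook facts~\cite{nesterov,danskin}.
\begin{enumerate}
\item[(F1)] The projection $\Pi$ is nonexpansive. For $y\in\cY$, we have $y=\Pi(w)$ if and only if $w-y\in N(y)$. Moreover, $\nabla_yf(x,y^*(x))\in N(y^*(x))$.
\item[(F2)] If $\varphi$ is concave on $\R^{d'}$ with $\ell$-Lipschitz gradient, then
\[
-\inner{\nabla\varphi(y')-\nabla\varphi(y)}{y'-y}\ge\norm{\nabla\varphi(y')-\nabla\varphi(y)}^2/\ell .
\]
If $\varphi$ is $\mu$-strongly concave, the left side is also at least $\mu\norm{y'-y}^2$.
\item[(F3)] (Danskin) Since $f$ is $C^1$, $\cY$ is compact and the maximizer is unique, $\Phi$ is differentiable with $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$.
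\end{enumerate}
By (F1), $y=\Pi(y+\lambda\nu)$ for every $\nu\in N(y)$. Nonexpansiveness then gives
\begin{align}
\norm{\Pi(y+\lambda u)-y}/\lambda\le\dist(u,N(y))\qquad\text{for all $y\in\cY$ and all $u$}. \label{step}
\end{align}

Next, let $g'=g+D_S(z',z)$, where $g,z,z'$ are determined before the batch is drawn. The noise $\omega=D_S(z',z)-(\nabla f(z')-\nabla f(z))$ is, conditionally on the past, an average of $S$ independent centered vectors. With Assumption~\ref{a2}, this gives
\begin{align}
\E\norm{g'-\nabla f(z')}^2=\E\norm{g-\nabla f(z)}^2+\E\norm{\omega}^2,
\qquad \E\norm\omega^2\le\frac{\ell^2}{S}\,\E\norm{z'-z}^2. \label{var}
\end{align}
The same holds for the $y$-blocks of $g$, $g'$, $\nabla f$ and $\omega$.

\begin{lem}\label{lem:res}
For all $x$ and all $y\in\cY$,
\[
\Phi(x)-f(x,y)\le\cR(x,y)^2/\mu,\qquad \norm{\nabla\Phi(x)-\nabla_xf(x,y)}\le\kappa\,\cR(x,y).
\]
Moreover, $\nabla\Phi$ is $2\kappa\ell$-Lipschitz.
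\end{lem}
\begin{proof}
Write $y^*=y^*(x)$. We have
\[
\mu\norm{y^*-y}^2\le\inner{\nabla_yf(x,y)}{y^*-y}\le\cR(x,y)\norm{y^*-y}.
\]
The left inequality follows from (F2) and $\nabla_yf(x,y^*)\in N(y^*)$. The right one holds because subtracting any $\nu\in N(y)$ from the gradient cannot decrease the inner product. Hence $\norm{y^*-y}\le\cR(x,y)/\mu$. The first claim follows because, by concavity, the middle term is at least $\Phi(x)-f(x,y)$. The second follows from (F3).

Finally, take $y=y^*(x')$. Then $\cR(x',y)=0$, so $\cR(x,y)\le\ell\norm{x-x'}$. Therefore $\norm{\nabla\Phi(x)-\nabla\Phi(x')}\le\kappa\cR(x,y)+\ell\norm{x-x'}\le2\kappa\ell\norm{x-x'}$.
\end{proof}

\section{Results on the Concave Maximizer}

\begin{lem}\label{lem:key}
Run Algorithm~\ref{alg:asc} on a square-integrable random input, with $S$ admissible and $m\ge256\kappa$. Let $r_t=(\ty_{t+1}-\ty_t)/\lambda$ and $e_t=\tu_t-\nabla_yf(x,\ty_t)$. Then
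\[
\sum_{t<m}\E\norm{r_t}^2\le5\kappa\,\E\norm{r_0}^2,
\qquad
\E\,\cR(x,\ty_s)^2\le\tfrac14\E\norm{r_0}^2+2\,\E\norm{e_0}^2 .
\]
\end{lem}
\begin{proof}
Let $d_t=\tu_{t+1}-\tu_t$ and $c_t=-\E\inner{r_t}{d_t}$. The step $r_t$ is determined before the batch of $d_t$ is drawn, and the conditional mean of $d_t$ is $\bar d_t=\nabla_yf(x,\ty_t+\lambda r_t)-\nabla_yf(x,\ty_t)$. Thus $c_t=-\E\inner{r_t}{\bar d_t}$. We claim that
\begin{align}
\E\norm{r_t}^2\le8\kappa\,c_t,\qquad \E\norm{d_t}^2\le c_t/6. \label{coco}
\end{align}
Since $\lambda\ell=1/8$, fact (F2) gives the first bound and also $\E\norm{\bar d_t}^2\le c_t/8$. If $S\ge3\kappa$, then (\ref{var}) gives $\E\norm{d_t-\bar d_t}^2\le\E\norm{r_t}^2/(64S)\le c_t/24$, and the second bound follows from $\frac18+\frac1{24}=\frac16$. In the other admissible case, (F2) applies to the mini-batch average itself and gives $\E\norm{d_t}^2\le c_t/8$.

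Let $\rho_t=\dist(\tu_t,N(\ty_t))$. By (F1), $\tu_t-r_t\in N(\ty_{t+1})$, so $\rho_{t+1}\le\norm{r_t+d_t}$. Expanding the square and using (\ref{coco}),
\begin{align}
\E\rho_{t+1}^2\le\E\norm{r_t}^2-\tfrac{11}{6}c_t. \label{tele}
\end{align}
As $\norm{r_t}\le\rho_t$ by (\ref{step}), this telescopes to $\sum_{t<m}c_t\le\frac6{11}\E\norm{r_0}^2$. Now (\ref{coco}) yields the first assertion, and also $\sum_{t<m}\E\norm{d_t}^2\le\frac1{11}\E\norm{r_0}^2$.

For the second assertion, (\ref{tele}) and (\ref{var}) respectively give
\begin{align*}
\E\rho_s^2&\le\frac1m\sum_{t<m}\E\norm{r_t}^2\le\tfrac5{256}\E\norm{r_0}^2,\\
\E\norm{e_s}^2&\le\E\norm{e_0}^2+\sum_{t<m}\E\norm{d_t-\bar d_t}^2\le\E\norm{e_0}^2+\tfrac1{11}\E\norm{r_0}^2 .
\end{align*}
It remains to use $\cR(x,\ty_s)^2\le2\rho_s^2+2\norm{e_s}^2$ and $\frac5{128}+\frac2{11}<\frac14$.
\end{proof}

For the outer loop, define $\delta_k=\E\,\cR(x_k,y_k)^2$ and $\Delta_k=\E\norm{g_k-\nabla f(x_k,y_k)}^2$.

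\begin{lem}\label{lem:inv}
Take the parameters of Theorem~\ref{thm:main}, with any integer $q\ge1$. If $\delta_0\le\zeta$, then for all $k$,
\[
\delta_k\le\zeta,\qquad \Delta_k\le\Big(1+\frac{k\bmod q}{q}\Big)\frac{\zeta}{100}\le\frac\zeta{50}.
\]
\end{lem}
\begin{proof}
Whenever $q$ divides $k$, we have $\Delta_k\le\sigma^2/S_1\le\zeta/100$. In particular, the claim holds at $k=0$. Assume it holds at $k$, and consider the call to Algorithm~\ref{alg:asc} in iteration $k$.

The step size ensures $\ell^2\norm{x_{k+1}-x_k}^2\le\zeta/25$, so $\E\norm{\tg_0-g_k}^2\le\zeta/25$ by Assumption~\ref{a2}. By (\ref{step}),
\[
\norm{r_0}\le\cR(x_k,y_k)+\norm{g_k-\nabla f(x_k,y_k)}+\norm{\tg_0-g_k},
\]
and Minkowski's inequality gives
\begin{align}
\E\norm{r_0}^2\le\big(1+\tfrac17+\tfrac15\big)^2\zeta\le2\zeta. \label{r0}
\end{align}
Lemma~\ref{lem:key} then gives $\sum_{t<m}\E\norm{r_t}^2\le10\kappa\zeta$. Apply (\ref{var}) to the step in $x$ and to the steps in $y$. Since $S_2\ge20\kappa q$, for every $0\le t\le m$ we get
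\[
\E\norm{\tg_t-\nabla f(x_{k+1},\ty_t)}^2
\le\Delta_k+\frac1{S_2}\Big(\frac\zeta{25}+\frac{10\kappa\zeta}{64}\Big)
\le\Delta_k+\frac{\zeta}{100q}\le\frac\zeta{50}.
\]
Averaging over $t=1,\dots,m$ gives the bound on $\Delta_{k+1}$ when $q$ does not divide $k+1$. The case $t=0$ gives $\E\norm{e_0}^2\le\zeta/50$, so Lemma~\ref{lem:key} yields $\delta_{k+1}\le\zeta/2+\zeta/25\le\zeta$.
\end{proof}

\section{Initialization}

\begin{lem}\label{lem:init}
With the parameters of Section~\ref{sec:cx}, we have $\delta_0\le\zeta$.
\end{lem}
\begin{proof}
In epoch $j$, we have $\E\norm{e_0}^2\le\sigma^2/b_1\le\zeta/34$, and $\norm{r_0}\le\norm{\cG(x_0,w_j)}+\norm{e_0}$ by nonexpansiveness. Lemma~\ref{lem:key} gives
\[
\E\,\cR(x_0,w_{j+1})^2\le\tfrac12\E\norm{\cG(x_0,w_j)}^2+\tfrac52\E\norm{e_0}^2
\le\tfrac12\E\norm{\cG(x_0,w_j)}^2+\tfrac14\zeta .
\]
Since $\norm\cG\le\cR$ by (\ref{step}), iterating gives $\delta_0\le2^{-K_0}\norm{\cG(x_0,w_0)}^2+\zeta/2\le\zeta$.
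\end{proof}

The following example justifies the third correction in Section~\ref{sec:cx}. It is not used in the proofs.

\begin{exm}\label{ex}
Let $\ell=1$, $\kappa=1/\mu=10^4$, $\cY=[-1,1]$, $w_0=\eps\le1/31$ and $S_0=1$. Let $\xi=\kappa$ with probability $\kappa^{-2}$ and $\xi=0$ otherwise, so that $\E\xi=\mu$ and $\E\xi^2=1$. Define $F$, independent of $x$, by $F(0;\xi)=0$ and
\[
F'(y;\xi)=-\mu y-(\xi-\mu)\,\psi(y-\eps),
\]
where $\psi$ is the projection onto $[-2,2]$. Then $f=-\mu y^2/2$ and $\Phi\equiv0$. The slope of $F'$ is $-\xi$ for $|y-\eps|<2$ and $-\mu$ outside, so Assumptions \ref{a1}--\ref{a5} hold with $\sigma=2$.

Every sample gradient at $w_0$ equals $-\mu\eps$, and $K_0=1$. With probability at least $1-256/\kappa$, all inner samples are $0$. The estimator then stays constant, and $\ty_t=\eps(1-32t/m_0)$. The mean of $(1-32t/m_0)^2$ over $t=1,\dots,m_0$ exceeds $310$, so $\E y_0^2>300\eps^2$. Hence $\E\norm{\cG(x_0,y_0)}^2>300\zeta$, whereas \cite[Theorem~3]{luo} asserts the bound $\zeta$. Moreover $\Delta_f<-16\mu\eps^2$, so the prescribed number of iterations $K$ is negative.
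\end{exm}

\section{The Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\theta_k=\norm{v_k-\nabla\Phi(x_k)}$. Lemmas \ref{lem:res}, \ref{lem:inv} and \ref{lem:init} give
\[
\E\theta_k\le\sqrt{\Delta_k}+\kappa\sqrt{\delta_k}\le\tfrac87\eps,
\qquad
0\le\Phi(x_0)-\E f(x_0,y_0)\le\frac\zeta\mu=\frac{\eps^2}{\kappa\ell}.
\]
The second bound shows that $\Delta_f>\Phi(x_0)-\Phi^*\ge0$ and $\Delta_f=\cO(1)$.

The update is $x_{k+1}=x_k-hp_k$, where $h=\eps/(5\kappa\ell)$ and $p_k=v_k/\max(\norm{v_k},2\eps)$. Here $\norm{p_k}\le1$, and
\[
\inner{v_k}{p_k}=\min\Big(\norm{v_k},\frac{\norm{v_k}^2}{2\eps}\Big)\ge\norm{v_k}-\frac\eps2 .
\]
Hence $\inner{\nabla\Phi(x_k)}{p_k}\ge\norm{\nabla\Phi(x_k)}-2\theta_k-\eps/2$. Because $\nabla\Phi$ is $2\kappa\ell$-Lipschitz,
\[
\Phi(x_{k+1})\le\Phi(x_k)-h\inner{\nabla\Phi(x_k)}{p_k}+\kappa\ell h^2
\le\Phi(x_k)-h\Big(\norm{\nabla\Phi(x_k)}-2\theta_k-\frac{7\eps}{10}\Big).
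\]
Take expectations and sum over $k<K$. Since $hK\ge20\Delta_f/(9\eps)$,
\[
\E\norm{\nabla\Phi(\hat x)}\le\frac{\Phi(x_0)-\Phi^*}{hK}+\frac{16\eps}{7}+\frac{7\eps}{10}
\le\Big(\frac9{20}+\frac{16}7+\frac7{10}\Big)\eps<3.5\,\eps .
\]

The number of stochastic gradients is
\[
K_0(b_1+2m_0S_0)+\lceil K/q\rceil S_1+2K(m+1)S_2 .
\]
The first term is $\cO(\kappa^2\eps^{-2}\log(\kappa/\eps))$. Since $K=\cO(\kappa\eps^{-2})$, the other two are $\cO(\kappa^3\eps^{-3})$. \qed

\section{The Proof of Theorem \ref{thm:finite}}\label{app:finite}

Assumption~\ref{a5} served only to bound the errors of $B_{b_1}$ and $B_{S_1}$, which are now zero. So Lemma~\ref{lem:init} holds in both cases.

In case (i), Lemma~\ref{lem:inv} and the descent argument of Appendix~\ref{app:main} apply unchanged. Since $\sqrt n/\kappa\le q\le2\sqrt n/\kappa$, the cost is
\[
\cO\big(K_0(n+\kappa^2)+\lceil K/q\rceil n+K\kappa^2q\big)=\cO\big(n\log(\kappa/\eps)+\kappa^2\sqrt n\,\eps^{-2}\big).
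\]

In case (ii), $\Delta_k=0$ for all $k$. If $\delta_k\le\zeta$, then (\ref{r0}) holds as before, and (\ref{var}) gives $\E\norm{e_0}^2\le\zeta/25$. Lemma~\ref{lem:key} yields $\delta_{k+1}\le\zeta/2+2\zeta/25\le\zeta$. The descent argument therefore applies again, and the cost is $\cO((K_0+K)(n+\kappa))=\cO((\kappa^2+\kappa n)\eps^{-2})$. \qed

\end{document}
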